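# Sequential Sampling for K-Class Classification: The Price of Keeping Only O(K log K) LLMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker must identify one of $K$ classes by querying large language models (LLMs) that differ in price, latency and answer distribution. Li et al. (2026) proved that two LLMs are asymptotically optimal for two classes. We ask how many must be kept when there are many classes and the error tolerance $\alpha$ is fixed. We assume conditionally independent answers with known distributions, and $\alpha$ at most a quarter of the smallest prior probability.

With linear waiting cost, every pool contains $O(K\log K)$ LLMs whose best policy costs $O(\log(1/\alpha))$ times the optimum over the whole pool. No bound on signal strength or likelihood ratios is needed. When $\alpha$ is polynomially small in $K$, the loss is $O(\log K)$, and in the worst case even $e^{\sqrt K}$ LLMs cannot improve this order. More generally, for large $K$ the worst-case loss from keeping $s$ LLMs is
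$$\Theta\Big(\log K+\frac{\log(1/\alpha)}{\log(s/K)}\Big)\qquad\text{when}\qquad K\log^2(1/\alpha)\le s\le \frac{K^2}{\log^4(1/\alpha)}.$$
A waiting cost of degree $\rho$ raises these factors to the power $\rho$. The main tool extends to noisy adaptive procedures the fact that a decision tree with $K$ leaves branches fewer than $K$ times.

## 1. Introduction

A platform that classifies requests with LLMs can draw on a very large pool of information sources, since each pairing of a model with a prompt is a different source. Every source it deploys must be hosted, calibrated and monitored. The platform therefore commits to a small *library* of sources before any request arrives, and it needs to know what this commitment costs.

Li et al. (2026) study this question for two classes. An exactly optimal policy may use the entire pool. For a fixed pool, however, one specialist per class becomes optimal as the error tolerance vanishes. This leaves open whether a library of roughly one model per class remains adequate for many classes, at a given tolerance, uniformly over pools.

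Two classical benchmarks disagree. Without noise, a policy is a decision tree and needs at most $K-1$ sources. With noise, the asymptotically optimal design of Chernoff (1959) mixes up to $K-1$ sources for each class, or $K(K-1)$ in all. The tree argument fails because one class can now follow many paths, each calling for different sources. Denoising each query by repetition does not repair it, because a weak query may need arbitrarily many repetitions.

We show that the answer stays close to the noiseless benchmark, and we quantify how stricter tolerances move it away. Our contributions hold under the assumptions of Section 2.3.

- **Structure.** We define a branching weight for each node of a noisy adaptive procedure and prove that the weights sum to at most $3K$ (Theorem 2). The bound does not depend on the depth of the procedure, the pool or the noise.
- **Policy.** A library of $O(K\log K)$ LLMs matches any admissible policy, class by class, within a factor $O(\log^\rho(1/\alpha))$, where $\rho$ is the degree of the waiting cost (Theorem 3). A library with this guarantee against the optimal average cost can be found with polynomially many linear programs (Proposition 2).
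- **Sharpness.** For polynomially small $\alpha$, the worst-case loss has order $\log^\rho K$ at every library size from a constant times $K\log K$ up to $e^{\sqrt K}$. For smaller $\alpha$, we find its order over the range of sizes given in the abstract (Theorem 5).

### 1.1 Related Literature

Sequential design of experiments originates with Chernoff (1959). Naghshvar and Javidi (2013) analyze two-phase policies that first locate a likely hypothesis and then confirm it, and our policy has this form. Li et al. (2026) add prices and a convex penalty on random latency, and they raise the question of how few sources suffice. We adopt their objective and stopping rule. Dean et al. (2026) treat many classes but fix all query counts in advance.

The closest nonasymptotic result that we know is due to Gan, Jia and Li (2021). For Bernoulli or Gaussian answers, their adaptive policy denoises each query and follows a noiseless tree, so it uses at most $K-1$ sources. Its loss is $O(\sigma^{-1}\log(K/\alpha)\log K)$, where $\sigma$ bounds every nonzero Kullback–Leibler divergence from below. This factor is unbounded over pools, whereas ours has no such parameter.

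We borrow two devices from active learning. One is to run an optimal policy against typical answers (Hegedüs 1995, Dasgupta 2004, Price and Zhou 2023). The other is to measure progress by separated pairs of hypotheses (Golovin, Krause and Ray 2010).

For a single nonadaptive design, sparsification by importance sampling is well understood (Spielman and Srivastava 2011). Cohen, Musco and Pachocki (2016) bound the total importance of a stream of rows with a log-determinant potential. An adaptive policy has a different design on each path. We combine all paths in one potential, using the extension of Lovász (1983) and the argument behind the determinant inequality of Oppenheim (1930). Our second lower bound uses the polynomial set system of Nisan and Wigderson (1994), in the spirit of the witness-set examples of Kushilevitz et al. (1996).

### 1.2 Organization

Section 2 sets up the problem. Section 3 shows that a logarithmic loss cannot be avoided. Section 4 constructs the library and the policy, and Section 5 gives the trade-off between size and reliability. Section 6 lists what remains open. Proofs are in the appendix.

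## 2. Model

The unknown class $\theta\in[K]$, with $K\ge2$, has prior $\xi$. The pool is a finite set $[M]$. A query to LLM $j$ costs $c_j>0$ and takes a random time distributed as $T_j\ge0$, with mean $\mu_j$. Under $\theta=a$, its answer has law $P_{j,a}$ on a finite set $\mathcal Y$. These primitives are known. Queries are made one at a time and may be repeated. We write $\mathbb P_a$ and $\mathbb E_a$ for conditioning on $\theta=a$, and set $H:=\log(1/\alpha)$.

### 2.1 Admissible Policies and Evidence

**Definition 1.** A policy is *admissible* if it chooses each query from past answers, past latencies and independent randomness, and stops as soon as some class has posterior probability at least $1-\alpha$. That class is its decision $D$.

Let $\ell_a$ be the likelihood of the answers so far under class $a$. Define
$$L^{ab}:=\log\frac{\ell_a}{\ell_b},\qquad H_{ab}:=\log\frac{(1-\alpha)\xi_b}{\alpha\,\xi_a}.$$
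By Bayes' rule, deciding $a$ requires $L^{ab}\ge H_{ab}$ for every $b\ne a$. Conversely, the posterior of $a$ is at least $1-\alpha$ once $L^{ab}\ge H_{ab}+\log K$ for every $b\neq a$.

The affinity and squared Hellinger distance of LLM $j$ are
$$k_j(a,b):=\sum_y\sqrt{P_{j,a}(y)P_{j,b}(y)},\qquad d_j(a,b):=1-k_j(a,b).$$

### 2.2 The Objective and the Price of a Library

Let $C_\pi$ and $W_\pi$ be the total payment and total waiting time of policy $\pi$. For $c\ge0$ and $\rho\ge1$, define
$$\mathcal R_a(\pi):=\mathbb E_a[C_\pi+cW_\pi^\rho],\qquad \mathcal R(\pi):=\sum_a\xi_a\mathcal R_a(\pi).$$
For a library $S\subseteq[M]$, let $\mathcal R^*(S)$ be the infimum of $\mathcal R$ over admissible policies that query only $S$. Put $\mathcal R^*:=\mathcal R^*([M])$. The *price of keeping $s$ LLMs* is
$$\Gamma_\rho(K,\alpha,s):=\sup\ \min_{|S|\le s}\frac{\mathcal R^*(S)}{\mathcal R^*},$$
where the supremum runs over all $K$-class instances that satisfy the following assumptions.

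### 2.3 Assumptions and Discussion

**Assumption 1.** Given $\theta$ and the selected LLM, the answer and the latency are independent of each other and of the past. The latency law does not depend on $\theta$, and $\mathbb E T_j^\rho<\infty$.

**Assumption 2.** Every two classes have different answer laws under some LLM.

**Assumption 3.** $\alpha\le\xi_{\min}/4$, where $\xi_{\min}:=\min_a\xi_a$.

Assumption 3 is, up to the factor 4, the nontrivial regime of Li et al. (2026). It prevents a policy from ignoring a class. Since $\mathbb P(D\ne\theta)\le\alpha$, every admissible policy of finite cost satisfies
$$\mathbb P_a(D=a)\ge3/4,\qquad\text{and}\qquad 1\le H_{ab}\le2H.\tag{1}$$
It also gives $H\ge\log K$.

Answers may be arbitrarily weak or may have probability zero under some classes. Our lower-bound examples use zero probabilities. The pool of noiseless questions "is $\theta=a$?" shows that $\Gamma_\rho=\infty$ for $s<K-1$.

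Throughout, $C$ and $K_0$ are universal constants, and $C_\rho$ depends only on $\rho$. Their values may change between occurrences. We do not optimize them.

## 3. A Constant Loss May Require Superpolynomially Many LLMs

**Theorem 1 (Unavoidable logarithmic loss).** If $K\ge K_0$, $\alpha\le1/(4K)$ and $s\le e^{\sqrt K}$, then
$$\Gamma_\rho(K,\alpha,s)\ge(\log K)^\rho/C_\rho .$$

In the construction, each source is given a shortlist and crosses out one wrong label at random. With the full pool, the decision-maker always submits a shortlist of surviving labels and finishes in $O(K)$ queries. A library cannot anticipate which labels will survive. It keeps crossing out labels that are already gone and needs order $K\log K$ queries.

Theorem 1 sets the target for the next section: a logarithmic loss from as few LLMs as possible.

## 4. The Small-Library Policy

### 4.1 A Branching Bound for Noisy Procedures

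Consider any adaptive querying procedure, with any stopping rule. A *node* $v$ consists of the past queries and answers together with the next selected LLM $j(v)$. Let $P_a(v)$ be the probability of reaching $v$ under class $a$. Let $k_v(a,b)$ be the product of $k_j(a,b)$ over the past queries at $v$. Define the *branching weight*
$$\mathrm{br}(v):=\max_{a\ne b}\ \min\{P_a(v),P_b(v)\}\cdot k_v(a,b)^2\cdot d_{j(v)}(a,b).$$
The three factors measure whether both classes reach $v$, whether earlier queries left them unseparated, and whether the next query separates them.

**Theorem 2 (Branching bound).** Under Assumption 1, every procedure satisfies $\sum_v\mathrm{br}(v)\le3K$.

For a deterministic procedure without noise, the sum counts the branching nodes, so it can equal $K-1$. In general, the theorem bounds the total importance of the LLMs for all pairs of classes at once. We use these importances as sampling probabilities.

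### 4.2 A Convex Lower Bound

For a cost level $r>0$, combine money and delay into a single charge
$$\kappa_j(r):=\frac{c_j+c\,\mathbb ET_j^\rho}{r}+\mu_j\Big(\frac cr\Big)^{1/\rho},$$
which decreases in $r$. The charge of a vector $\lambda\in\mathbb R_+^M$ of query counts is $\sum_j\kappa_j(r)\lambda_j$. Let $\Lambda_r$ be the set of vectors with charge at most $B:=3200$, and put $\gamma:=10^{-9}$.

Fix a parameter $x\ge1$, which will control the library size. Define
$$\beta_{ab}:=\frac1{2\min\{x,H_{ab}\}},\qquad f_j(a,b):=1-\sum_yP_{j,a}(y)^{1-\beta_{ab}}P_{j,b}(y)^{\beta_{ab}}.$$

The program has a cost variable $u_a\ge c_{\min}/2$ for each class, where $c_{\min}:=\min_jc_j$, and an importance variable $\nu_j\ge0$ for each LLM. Write
$$\sigma_{ab}(\lambda,\nu):=\min\Big\{1,\ \sum_j\min\{\nu_j,\lambda_jd_j(a,b)\}\Big\}.$$
Let $\Psi$ be the infimum of $\sum_a\xi_au_a$ subject to $\sum_j\nu_j\le4K$ and
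$$\max_{\lambda\in\Lambda_r}\sum_{a\ne b}w_aw_b\Big[\frac{u_a+u_b}r+\sigma_{ab}(\lambda,\nu)-\gamma\Big]\ge0\qquad(r>0,\ w\in\mathbb R_+^K),\tag{S}$$
$$\frac{u_a}r+\max_{\lambda\in\Lambda_r}\min_{b\ne a}\sum_j\min\{e^{3x}\nu_j,\lambda_jf_j(a,b)\}\ge\gamma\qquad(r>0,\ a\in[K]).\tag{V}$$

Constraint (S) concerns search: one affordable batch must separate a constant fraction of the weighted pairs. Constraint (V) concerns verification: one affordable batch must supply evidence for $a$ against every rival. In both, the importance of an LLM caps its contribution. Each left-hand side is the value of a linear program, and it is concave and nondecreasing in $(u,\nu)$.

**Proposition 1.** For every admissible $\pi$ of finite cost, there is a feasible point with $u_a=\mathcal R_a(\pi)$ for all $a$ and $\sum_j\nu_j\le3K$. Hence $\Psi\le\mathcal R^*$.

### 4.3 The Search-and-Verify Policy

To *run the batch* $\lambda$, query each $j$ a total of $\lfloor\lambda_j\rfloor$ times, and once more with probability $\lambda_j-\lfloor\lambda_j\rfloor$, independently over $j$.

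Fix a feasible $(u,\nu)$. Let $r_a$ be the least integer power of two that is at least $4u_a/\gamma$, and let $U_r:=\{a:r_a\le r\}$. Let $\lambda^a$ attain the maximum in (V) at level $r_a$. Set
$$R:=\Big\lceil\frac{16}\gamma\log(10^4K^3)\Big\rceil,\qquad J:=2+2\log K+\frac Hx,$$
$$p_j:=\min\{1,\nu_j\},\qquad p'_j:=\min\Big\{1,\ 48\log K\Big(\frac{2e^{3x}\nu_j}\gamma+\sum_a\frac{\kappa_j(r_a)\lambda^a_j}B\Big)\Big\}.$$

Draw sets $S_0,S_1,\dots,S_R$ once, before any request arrives. Each $j$ enters $S_0$ with probability $p_j'$ and each other set with probability $p_j$, all independently. The library is their union. Put $\tilde\lambda^a_j:=\lambda_j^a/p_j'$ for $j\in S_0$, and $\tilde\lambda_j^a:=0$ otherwise.

**Definition 2 (Search-and-verify policy).** Run phases at levels $r=r_{\min},2r_{\min},4r_{\min},\dots$, where $r_{\min}:=\min_ar_a$. In the phase at level $r$, let $\bar r:=\max_{a\in U_r}r_a$.

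- *Search.* In round $t=1,\dots,R$, let $w_a$ be the square root of the likelihood of this phase's answers if $a\in U_r$, and zero otherwise. Let $\lambda$ attain the maximum in (S) for $(\bar r,w)$, with a fixed rule for ties. Run the batch with entries $\lambda_j/p_j$ for $j\in S_t$, unless its charge at level $\bar r$ exceeds $16B/\gamma$.
- *Verification.* Let $\hat a\in U_r$ maximize the likelihood of this phase's search answers. Run the batch $(8J/\gamma)\tilde\lambda^{\hat a}$.
- *Stopping.* After every query, apply Definition 1 to the answers from all phases.

### 4.4 Performance of the Policy

**Theorem 3 (Near-linear libraries).** Let Assumptions 1–3 hold and let $x\ge1$. For every admissible $\pi$ of finite cost, there are a library $S$ and an admissible policy $\pi'$ that queries only $S$, such that
$$|S|\le Ce^{3x}K\log K,\qquad \mathcal R_a(\pi')\le C_\rho\Big(\log K+\frac Hx\Big)^\rho\mathcal R_a(\pi)\quad\text{for every }a.$$
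In particular, some library of $O(K\log K)$ LLMs has $\mathcal R^*(S)\le C_\rho H^\rho\,\mathcal R^*$.

The two terms come from the two parts of a phase. Search takes $O(\log K)$ rounds. Each round has its own set of $O(K)$ LLMs, drawn independently of the beliefs with which it is used. Verification gathers order $x$ units of evidence per unit of charge, so it needs order $H/x$ further repetitions.

The library can be found without knowing an optimal policy. We count an arithmetic operation, an exponential or logarithm, a multinomial draw and a call to a linear-programming solver as one step each.

**Proposition 2 (Computation).** Under Assumptions 1–3, a randomized algorithm returns, with probability at least $2/3$, a library of size at most $Ce^{3x}K\log K$ and a search-and-verify policy on it of cost at most $C_\rho(\log K+H/x)^\rho\mathcal R^*$. The number of steps and the sizes of the linear programs are polynomial in $K$, $M$, $|\mathcal Y|$, $\log(1/\xi_{\min})$ and $\log(\mathcal R^*/c_{\min})$.

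**Remark 1 (Classwise errors).** Suppose that admissibility instead means $\mathbb P_a(D\ne a)\le\alpha$ for every $a$. Theorem 3 then holds for every prior and every $\alpha\le1/25$, without Assumption 3, with $(\log K+H)^\rho$ in its last sentence. Appendix B.6 gives the changes.

## 5. Value of a Larger Library

Theorem 3 enlarges the library exponentially in $x$ to speed up verification by a factor $x$. The next result shows that this exchange rate is forced.

**Theorem 4 (Cost of reliability).** If $K\ge K_0$, $\alpha\le1/(4K)$ and $s\ge K$, then
$$\Gamma_\rho(K,\alpha,s)\ge\frac1{C_\rho}\min\Big\{\frac H{\log(Hs/K)},\ \frac K{\sqrt s\,\log K}\Big\}^\rho .$$

In the construction, a generalist suggests a class, and many classes have their own collection of cheap checks. A small library omits at least half the checks of a constant fraction of the classes. For those classes, it must borrow ill-fitting checks or keep asking the generalist.

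For small enough $\alpha$, the instance does not depend on $\alpha$. Thus, on one fixed pool with linear waiting cost, $K$ specialists lose a factor of order at least $\sqrt K/\log K$ as $\alpha\to0$. The asymptotic optimality of one specialist per class does not extend to many classes in this model.

Combining the bounds gives the order of the price.

**Theorem 5 (The price of a library).** Let $K\ge K_0$ and $\alpha\le1/(4K)$.

1. If $\alpha\ge K^{-\zeta}$ and $CK\log K\le s\le e^{\sqrt K}$, then $\Gamma_\rho(K,\alpha,s)=\Theta\big((\log K)^\rho\big)$, with constants depending only on $\rho$ and $\zeta$.
2. If $KH^2\le s\le K^2/H^4$, then, with constants depending only on $\rho$,
$$\Gamma_\rho(K,\alpha,s)=\Theta\Big(\Big(\log K+\frac{\log(1/\alpha)}{\log(s/K)}\Big)^\rho\Big).$$

By part 1, at polynomially small tolerances, $O(\log K)$ LLMs per class already give the best worst-case order available to any library of polynomial size. By part 2, stricter tolerances reward a larger library, but in the stated range only through the logarithm of the number of LLMs per class.

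## 6. Conclusion

Noise can make an optimal policy use a vast number of sources, yet its total branching weight remains linear in the number of classes. This yields near-linear libraries and a sharp relation between library size, reliability and cost.

We have not determined whether $O(K)$ LLMs suffice in part 1 of Theorem 5. Our upper and lower bounds need not match outside the ranges of that theorem. The constants are large, so the results describe orders of growth and do not give numerical prescriptions.

# Appendix

## A. Omitted Proofs in Section 3

### A.1 Proof of Theorem 1

Take the uniform prior and $m:=\lceil K^{3/4}\rceil$. For each $A\subseteq[K]$ with $|A|=m$, LLM $A$ returns a uniform element of $A\setminus\{\theta\}$. All prices and latencies equal one, and $c=1$. A policy that makes $\tau$ queries has cost between $\mathbb E\tau^\rho$ and $2\mathbb E\tau^\rho$.

**The full pool.** While more than $m$ labels survive, query a set of $m$ survivors. Each such query removes one. Then query the last $m$ survivors until one remains. This last stage exceeds $t$ queries with probability at most $me^{-t/m}$. The posterior rule stops no later, so $\mathcal R^*\le C_\rho K^\rho$.

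**A library.** Fix $S$ with $|S|\le e^{\sqrt K}$ and an admissible policy of finite cost on $S$. Generate answers as follows. Each label has an independent unit-rate Poisson process on its own *exposure* axis. A query to $A$ advances the exposures of all labels in $A$ at unit speed until one meets a point of its process. That label is the answer. The policy does not see this clock.

Under $\mathbb P_a$, delete the process of label $a$. By memorylessness, the answers have the correct law. Let $\mathbb P_0$ be the law with no process deleted, stopping the policy if its history becomes impossible under every class.

Put $z:=\frac18\log K$, $p:=e^{-z}$ and $t_0:=Kz/(16m)$. Let $\mathcal T$ be the set of labels with no point in $[0,z]$. Since $pm\ge K^{5/8}$, Jensen's inequality gives, for large $K$,
$$\mathbb E_0\max_{A\in S}|A\cap\mathcal T|\le\log\sum_{A\in S}\mathbb E_0e^{|A\cap\mathcal T|}\le\sqrt K+(e-1)pm\le2pm .$$

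Let $E_a$ be the event that, by clock time $t_0$, the policy has decided $a$ or the exposure of $a$ has reached $z$. This event depends on the process of $a$ only through $[0,z]$. Hence $\mathbb P_a(E_a)=\mathbb P_0(E_a\mid a\in\mathcal T)$.

At most one label is decided. The total exposure of $\mathcal T$ by time $t_0$ is at most $t_0\max_{A\in S}|A\cap\mathcal T|$. Therefore
$$\sum_a\mathbb P_a(E_a)\le\frac1p\Big(1+\frac{t_0}z\,2pm\Big)=K^{1/8}+\frac K8\le\frac K4 .$$

The decision is correct with probability at least $3/4$, so the clock runs beyond $t_0$ with probability at least $1/2$. Each query takes conditional expected clock time at most $1/(m-1)$. Thus $\mathbb E\tau\ge(m-1)t_0/2\ge Kz/64$, and Jensen's inequality completes the proof. $\square$

## B. Omitted Proofs in Section 4

### B.1 Proof of Theorem 2

Call a matrix a *correlation matrix* if it is positive semidefinite with unit diagonal. Each $k_j$ is one, being the Gram matrix of the unit vectors $\sqrt{P_{j,a}}$. By the Schur product theorem, so is each entrywise product $k_v$. For a correlation matrix $k$ and $A\subseteq[K]$, let
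$$g_k(A):=\log\det(I+k)_A,\qquad g_k(\emptyset):=0,$$
where the subscript denotes a principal submatrix. Hadamard's inequality gives $0\le g_k(A)\le|A|\log2$.

**Step 1: Two monotonicity properties.** By the Schur complement formula, for $a\in A$,
$$\exp\big(g_k(A)-g_k(A\setminus\{a\})\big)=\max\{t:(I+k)_A-te_ae_a^\top\succeq0\}.\tag{2}$$
The condition on the right passes to principal submatrices. The increment therefore decreases as $A$ grows, so $g_k$ is submodular.

The condition also survives entrywise multiplication by a correlation matrix $k'$, which turns it into $(I+k\circ k')_A-te_ae_a^\top\succeq0$. So every increment of $g_{k\circ k'}$ is at least the corresponding increment of $g_k$. Consequently $g_{k\circ k'}-g_k$ is nonnegative and nondecreasing in $A$. If $k'$ has nonnegative entries and $A$ contains $a\ne b$, this gives
$$g_{k\circ k'}(A)-g_k(A)\ge\log\frac{4-k(a,b)^2k'(a,b)^2}{4-k(a,b)^2}\ge\frac{k(a,b)^2\,(1-k'(a,b))}4 .\tag{3}$$

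**Step 2: Weighted classes.** For $p\in\mathbb R_+^K$, define
$$F(k,p):=\int_0^\infty g_k(\{a:p_a>t\})\,dt .$$
This is the Lovász extension of $g_k$. The extension of a submodular function is convex and positively homogeneous (Lovász 1983), so $F(k,\cdot)$ is subadditive. Also $0\le F(k,p)\le(\log2)\sum_ap_a$.

Let $P(v):=(P_a(v))_a$. Applying (3) for $t<\min\{P_a(v),P_b(v)\}$, and nonnegativity for all other $t$, gives
$$F(k_v\circ k_{j(v)},P(v))\ge F(k_v,P(v))+\mathrm{br}(v)/4.\tag{4}$$

**Step 3: Telescoping.** Let $\mathcal F_n$ consist of the nodes with $n$ past queries and the terminal histories with at most $n$ queries. Put $N_n:=\sum_{v\in\mathcal F_n}F(k_v,P(v))$. Since $\sum_{v\in\mathcal F_n}P_a(v)=1$ for every $a$, we have $0\le N_n\le K\log2$.

In passing to $\mathcal F_{n+1}$, each node $v$ is replaced by its successors. They all have matrix $k_v\circ k_{j(v)}$, and their probability vectors sum to $P(v)$. By subadditivity and (4), $N_{n+1}-N_n$ is at least a quarter of the total branching weight at depth $n$. Summing over $n$ gives $\sum_v\mathrm{br}(v)\le4K\log2<3K$. $\square$

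### B.2 Supporting Results

By Assumption 1, latencies can be treated as internal randomness of a procedure. A *responder* answers at node $v$ according to some law $Z_v$. The probability of reaching a node is the product of the answer probabilities and a factor that does not depend on the responder. Class $a$ is the responder $Z_v=P_{j(v),a}$.

For a fixed procedure, define
$$\nu_j:=\sum_{v:j(v)=j}\mathrm{br}(v),\qquad m^*_{ab}(j):=\sum_{v:j(v)=j}\min\{P_a(v),P_b(v)\}\,d_j(a,b).\tag{5}$$
Write $|m|:=\sum_jm(j)$.

**Lemma B.1.** We have $|m^*_{ab}|\le1$. If $0\le m\le m_{ab}^*$ and $0<\eta\le1$, then
$$\sum_j\min\{m(j),\nu_j/\eta^2\}\ge|m|-\eta .$$

*Proof.* Let $Q$ be the law under the responder $Z_v=\sqrt{P_{j(v),a}P_{j(v),b}}\,/\,k_{j(v)}(a,b)$, ending the run after any query with zero affinity. Then $\sqrt{P_a(v)P_b(v)}=Q(v)k_v(a,b)$.

Along a path, $k_v(a,b)d_{j(v)}(a,b)$ is the decrement of the nonincreasing sequence $k_v(a,b)$. Hence
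$$\sum_{v:\,k_v(a,b)\le\eta}\sqrt{P_a(v)P_b(v)}\,d_{j(v)}(a,b)\le\eta .$$
Taking $\eta=1$ proves the first claim. The nodes with $k_v(a,b)>\eta$ contribute at most $\nu_j/\eta^2$ to $m^*_{ab}(j)$. So $\sum_j(m(j)-\nu_j/\eta^2)^+\le\eta$. $\square$

For $z\ge1$ and $\beta=1/(2z)$, put $d^{(z)}(Z,Z'):=1-\sum_yZ(y)^{1-\beta}Z'(y)^\beta$. With the sum restricted to the common support, this expression is concave and nonnegative in $\beta\in[0,1]$. Comparing its values at $\beta$, $1/2$ and $1$ gives $d^{(z)}\le2d^{(1)}$. In particular, $f_j\le2d_j$.

**Lemma B.2.** Consider a procedure and two responders $Z,Z'$. Let $Q$ be the law under $Z$, and let $L$ be the log-likelihood ratio of $Z$ to $Z'$. Fix $z\ge1$. Call a node *open* if $|L|<z$ there and at all earlier times. Then
$$Q(|L|\ge z\text{ at some time})\le22\sum_{v\text{ open}}Q(v)\,d^{(z)}(Z_v,Z'_v).$$

*Proof.* Let $X_n$ be $e^{-L}$ after $n$ queries, frozen when $|L|\ge z$ or the procedure stops. Let $\beta=1/(2z)$ and $\phi(t):=1-\beta+\beta t-t^\beta$. Since $\mathbb E_QX_n\le1$, and $X^\beta\le e^{1/2}$ at open nodes,
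$$\mathbb E_Q\phi(X_n)\le1-\mathbb E_QX_n^\beta\le e^{1/2}\sum_{v\text{ open}}Q(v)\,d^{(z)}(Z_v,Z_v').$$
The function $\phi$ is convex, with minimum $\phi(1)=0$. Both $\phi(e^{z})$ and $\phi(e^{-z})$ are smallest at $z=1$, so both are at least $(1-e^{-1/2})^2/2>e^{1/2}/22$. Apply Markov's inequality and let $n\to\infty$. $\square$

### B.3 Proof of Proposition 1

Let $\pi^+$ run $\pi$ independently 32 times and decide by plurality. By (1) and Hoeffding's inequality, it errs with probability at most $e^{-4}<1/50$ under each class. Define $\nu$ and $m^*$ by (5) for $\pi^+$. Theorem 2 gives $\sum_j\nu_j\le3K$. Put $u_a:=\mathcal R_a(\pi)$, which is at least $c_{\min}$ because a query is needed.

Suppose $u_a\le r$. The sum of the $\rho$-th powers of the latencies is at most $W_\pi^\rho$, and $c^{1/\rho}\mathbb E_aW_\pi\le r^{1/\rho}$. So one run of $\pi$ has expected charge at most 2 at level $r$. The vector $n^a$ of expected query counts of $\pi^+$ under $a$ therefore has charge at most 64.

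Under $a$, the first run reaches $L^{ab}\ge H_{ab}$ with probability at least $3/4$. For $1\le z\le H_{ab}$, Lemma B.2 with responders $a$ and $b$ gives
$$\sum_{v\text{ open}}P_a(v)\,d^{(z)}(P_{j(v),a},P_{j(v),b})\ge\frac1{30}.\tag{6}$$
At open nodes, $P_a(v)\le e^z\min\{P_a(v),P_b(v)\}$.

**Constraint (V).** It is immediate if $u_a>r$. Otherwise take $\lambda=n^a$ and $z=\min\{x,H_{ab}\}$. Let $m(j)$ be the part of the sum in (6) with $j(v)=j$. Then $m(j)\le\lambda_jf_j(a,b)$ and $m\le2e^xm_{ab}^*$. Lemma B.1, applied to $m/(2e^x)$ with $\eta=e^{-x}/120$, yields
$$\sum_j\min\{m(j),\,28800\,e^{3x}\nu_j\}\ge\frac1{60}.$$
Since $1/(60\cdot28800)>\gamma$, constraint (V) follows.

**Constraint (S).** A pair with $u_a>r$ or $u_b>r$ contributes a nonnegative term. We may therefore take $w$ to be a probability vector on $\{a:u_a\le r\}$. We will find $\lambda\in\Lambda_r$ and vectors $m_{ab}$ with
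$$0\le m_{ab}(j)\le\min\{\lambda_jd_j(a,b),m^*_{ab}(j)\},\qquad\sum_{a\ne b}w_aw_b|m_{ab}|\ge\frac1{400}\sum_{a\ne b}w_aw_b.\tag{7}$$
This suffices. Lemma B.1 with $\eta=|m_{ab}|/2$ gives $\sigma_{ab}(\lambda,\nu)\ge|m_{ab}|^3/8$. By Jensen's inequality, the weighted average of $\sigma_{ab}$ is then at least $400^{-3}/8>\gamma$.

*Case 1: some $w_a\ge1/2$.* Take $\lambda=n^a$ and $z=1$. Let $m_{ab}(j)=m_{ba}(j)$ be $e^{-1}$ times the part of (6) with $j(v)=j$, and set the other vectors to zero. Pairs containing $a$ have weight $2w_a(1-w_a)$, while all pairs have weight at most $2(1-w_a)$. So (7) holds, since $1/(60e)>1/400$.

*Case 2: all $w_a<1/2$.* Define a responder with law $Q$ recursively. Call a class *live* if its log-likelihood ratio against this responder has so far stayed in $(-1,1)$. Let $A(v)$ be the set of live classes at $v$, and set
$$Z_v:=\frac1{w(A(v))}\sum_{b\in A(v)}w_bP_{j(v),b}.$$
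Run $\pi^+$ against this responder. Halt when the live weight falls below $1/2$, when $\pi^+$ stops, or when its next query would raise the total charge above $B$. Let $\lambda\in\Lambda_r$ be the expected query counts of the halted run.

Let $E_a$ be the event that $a$ is live at the halt and that $\pi^+$ either decides another class or is about to exceed the budget. For $w_a>0$, change of measure and Markov's inequality give
$$Q(E_a)\le e\,(1/50+64/B)<1/6 .$$
On every path, the final live weight is at most $1/2+\sum_aw_a\mathbf 1_{E_a}$. The expected weight of the classes that are no longer live is thus at least $1/3$. Applying Lemma B.2 with $z=1$ to each class, and summing over nodes of the halted run, gives
$$\sum_vQ(v)\sum_{a\in A(v)}w_a\,d^{(1)}(Z_v,P_{j(v),a})\ge\frac1{66}.$$
By convexity and $w(A(v))\ge1/2$,
$$d^{(1)}(Z_v,P_{j(v),a})\le2\sum_{b\in A(v)}w_b\,d_{j(v)}(a,b).$$
Now set
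$$m_{ab}(j):=e^{-1}\sum_{v:\ j(v)=j,\ a,b\in A(v)}Q(v)\,d_j(a,b).$$
The first part of (7) holds because $Q(v)\le eP_a(v)$ for every live $a$. The second holds because $1/(132e)>1/400$. $\square$

### B.4 Proof of Theorem 3

Apply Section 4.3 to the feasible point of Proposition 1. If $N_j$ is the number of queries to $j$ in a batch $\lambda$, then
$$\mathbb E(1-t)^{N_j}\le e^{-\lambda_jt}\qquad(0\le t\le1).\tag{8}$$

**Step 1: Search.** Fix a level $r$, and regard the draws of $S_1,\dots,S_R$ as part of the experiment. A record $\omega$ of $t$ rounds lists the first $t$ sets, the query counts and the answers. Its probability $P_a(\omega)$ is the likelihood of its answers times a factor that does not depend on $a$. Define
$$\Phi_t:=\sum_\omega\ \sum_{a\ne b\in U_r}\sqrt{P_a(\omega)P_b(\omega)} .$$

For a fixed record, the summands are proportional to $w_aw_b$. The next round multiplies each summand by $\mathbb E\prod_jk_j(a,b)^{N_j}$, where the expectation is over the fresh set and the counts. Ignoring the skipping rule, (8) bounds this factor by
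$$\prod_{j:p_j>0}\Big(1-p_j\big(1-e^{-\lambda_jd_j(a,b)/p_j}\big)\Big)\le\exp\Big(-\frac12\sum_j\min\{p_j,\lambda_jd_j(a,b)\}\Big)\le1-\frac{\sigma_{ab}(\lambda,\nu)}4 .$$

By Markov's inequality, the batch is skipped with probability at most $\gamma/16$. Since $(u_a+u_b)/\bar r\le\gamma/2$ on $U_r$, constraint (S) makes the weighted average of $\sigma_{ab}$ at least $\gamma/2$. Hence $\Phi_{t+1}\le(1-\gamma/16)\Phi_t$. As $\hat a$ maximizes the likelihood,
$$\sum_{a\in U_r}\mathbb P_a(\hat a\ne a)\le\Phi_R\le K^2e^{-\gamma R/16}\le10^{-4}/K.\tag{9}$$

The search depends on $r$ only through $\bar r$, which takes at most $K$ values. By Markov's inequality, with probability at least $0.98$ over the sets,
$$\mathbb P_a(\hat a\ne a\mid S_1,\dots,S_R)\le1/64\quad\text{for all }r\text{ and all }a\in U_r.\tag{10}$$

**Step 2: Verification.** We use the following Chernoff bounds. Let $X$ be a sum of independent nonnegative variables, each constant or at most $z$. Then $\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/(8z)}$, and $\mathbb P(X\ge2y)\le e^{-y/(3z)}$ for $y\ge\mathbb EX$.

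By (V), the sum $\sum_{j\in S_0}\min\{e^{3x}\nu_j,\lambda_j^af_j(a,b)\}/p_j'$ has mean at least $\gamma/2$. Its nonconstant terms are at most $\gamma/(96\log K)$. The charge of $\tilde\lambda^a$ at level $r_a$ has mean at most $B$, with nonconstant terms at most $B/(48\log K)$. A union bound over $K^2$ events shows that, with probability at least $1-K^{-4}\ge15/16$,
$$\sum_j\tilde\lambda^a_jf_j(a,b)\ge\frac\gamma4\quad\text{and}\quad\sum_j\kappa_j(r_a)\tilde\lambda_j^a\le2B\qquad\text{for all }a\ne b.\tag{11}$$

The expected library size is at most $4KR+48K\log K\,(8e^{3x}/\gamma+1)$. With probability at least $7/8$, the size is at most eight times this. So with probability at least $0.79$, the size bound, (10) and (11) all hold. Fix such sets.

**Step 3: The number of phases.** Fix the true class $a$, and let the phases continue past the stopping time. Among the first $n$ phases of level at least $r_a$, let $G_n$ count those with $\hat a=a$. Each search uses only its own answers, so (10) gives
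$$\mathbb P_a(G_n<n/2)\le2^n64^{-n/2}=4^{-n}.$$

A query to $j$ multiplies $e^{-\beta_{ab}L^{ab}}$ by a factor of conditional mean $1-f_j(a,b)\le1$. By (8) and (11), a verification batch for $a$ multiplies it by a factor of conditional mean at most $e^{-2J}$. At the end of these $n$ phases, therefore,
$$\mathbb E_a\exp(-\beta_{ab}L^{ab}+2JG_n)\le1 .$$

If the policy has not stopped, then $L^{ab}<H_{ab}+\log K$ for some $b$. By (1), $\beta_{ab}(H_{ab}+\log K)\le\frac12+H/x+\frac12\log K$. Thus, for $n\ge1$,
$$\mathbb P_a(\text{the phase at level }2^nr_a\text{ begins})\le4^{-n}+\exp\Big(\frac12+\frac Hx+\frac32\log K-nJ\Big)\le2\cdot4^{-n}.\tag{12}$$
In particular, the policy stops almost surely.

**Step 4: Cost.** Rosenthal's inequality (1970) states that independent nonnegative variables satisfy
$$\mathbb E\Big(\sum_iX_i\Big)^\rho\le C_\rho\Big[\Big(\sum_i\mathbb EX_i\Big)^\rho+\sum_i\mathbb EX_i^\rho\Big].$$
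So a batch with charge at most $y\ge1$ at level $r$ has expected payment at most $yr$, and its waiting time $W$ satisfies $c\,\mathbb EW^\rho\le C_\rho y^\rho r$.

A phase consists of at most $R$ batches of charge at most $16B/\gamma$ and one of charge at most $16BJ/\gamma$. Moreover, $R\le CJ$. Conditionally on the past, a phase at level $r$ therefore has expected payment at most $CJr$. By Minkowski's inequality, its waiting time has $\|c^{1/\rho}W\|_\rho\le C_\rho Jr^{1/\rho}$.

Summing over phases with (12) gives $\mathbb E_aC_{\pi'}\le CJr_a$ and
$$\|c^{1/\rho}W_{\pi'}\|_\rho\le C_\rho Jr_a^{1/\rho}\Big[\sum_{n\le0}2^{n/\rho}+\sum_{n\ge1}(2\cdot4^{-n}2^n)^{1/\rho}\Big].$$
Both series converge, and $r_a\le8u_a/\gamma$. Hence $\mathcal R_a(\pi')\le C_\rho J^\rho u_a$.

For the last sentence of the theorem, take $x=1$ and a policy with $\mathcal R(\pi)\le2\mathcal R^*$, and use $H\ge\log K$. $\square$

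### B.5 Proof of Proposition 2

We use the ellipsoid method (Grötschel, Lovász and Schrijver 1988). As in Carr et al. (2000), we test only the constraints that the rounding needs.

Try the guesses $\bar{\mathcal R}=c_{\min},2c_{\min},4c_{\min},\dots$, each time adding the constraint $\sum_a\xi_au_a\le3\bar{\mathcal R}$. The feasible set lies in a box with sides $3\bar{\mathcal R}/\xi_{\min}$ in $u$ and $4K$ in $\nu$. If $\bar{\mathcal R}\ge\mathcal R^*$, then by Proposition 1 and monotonicity it contains a box with sides $\bar{\mathcal R}$ in $u$ and $K/M$ in $\nu$. In that case only polynomially many valid cuts are possible. We move to the next guess when this number is exceeded.

At the $i$-th candidate $(u,\nu)$ overall, check the linear constraints and check (V) at each pair $(r_a,a)$. Then, for each value of $\bar r$ and each $a\in U_{\bar r}$, simulate the search $\lceil10^4K^2\log(20i^2)\rceil$ times under class $a$, with fresh sets each time. Only answer counts matter, so multinomial draws suffice. Check (S) at every $w$ encountered.

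If (S) or (V) is violated, an optimal dual solution of its linear program gives a valid cut. If no constraint is found violated, accept the candidate. The algorithm thus accepts at some guess $\bar{\mathcal R}\le2\mathcal R^*$.

Call a candidate *bad* if, for some level and class, a simulation meets a violation with probability above $10^{-4}K^{-2}$. A bad candidate is accepted with probability at most $\sum_i1/(20i^2)<0.1$.

Suppose the accepted candidate is not bad. Repeat Step 1 of Appendix B.4 with $\Phi_t$ restricted to records that have met no violation. The contraction still holds, and the violations add at most $10^{-4}/K$ to (9). So (10) again holds with probability at least $0.98$. Steps 2–4 use only constraints that were checked. Drawing the library therefore succeeds with overall probability at least $0.79-0.1>2/3$, and $\sum_a\xi_au_a\le6\mathcal R^*$. $\square$

### B.6 Proof of Remark 1

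Set $H_{ab}:=\log(1/(8\alpha))\in[1,H]$. For a policy with classwise errors at most $\alpha$, change of measure at its stopping time gives
$$\mathbb P_a(D=a,\ L^{ab}<H_{ab})\le e^{H_{ab}}\alpha=1/8 .$$
So $L^{ab}$ reaches $H_{ab}$ with probability at least $3/4$ under $a$, and $u_a\ge\frac34c_{\min}$. These facts and $\mathbb P_a(D=a)\ge3/4$ are all that Appendix B.3 needs.

Let the new policy decide $a$ once $L^{ab}\ge\log(K/\alpha)$ for all $b\ne a$. Under $b$, each ratio $\ell_a/\ell_b$ is a nonnegative supermartingale. The maximal inequality and a union bound show that the error under $b$ is at most $\alpha$. The threshold equals $H_{ab}+\log(8K)$, so (12) holds after adding 2 to $J$. $\square$

## C. Omitted Proofs in Section 5

### C.1 Proof of Theorem 4

Put
$$m:=\lceil16s/K\rceil,\qquad \ell:=\lceil\log_2K\rceil,\qquad \bar q:=\min\{H^2,K/(6\sqrt s)\}.$$
For large $K$ we have $H^2\ge2\ell$. If $\bar q<2\ell$, then $K/(\sqrt s\log K)$ is bounded and the claim follows from $\Gamma_\rho\ge1$. Otherwise, choose a prime $q\in[\bar q/2,\bar q]$ and set $n:=q^2m$. Since $m\le17s/K$, we have $2n\le K$.

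**The instance.** Take the uniform prior. Form $\lfloor K/(2n)\rfloor$ groups, each with $n$ *centers* and $n$ *leaves*, and put every remaining class in a group of its own. There are at least $K/4$ centers.

Within a group, index the leaves by $\mathbb F_q^2\times[m]$. Index the centers by distinct polynomials over $\mathbb F_q$ of degree less than $\ell$, which is possible because $q^\ell\ge K$. For a center $a$, define the following sets of leaves in its group:
$$N(a,i):=\{(t,a(t),i):t\in\mathbb F_q\},\qquad N(a):=\bigcup_{i\in[m]}N(a,i).$$

The pool contains:

- a generalist of price 1, which returns $\theta$ with probability $1/2$ and otherwise a uniform member of the group of $\theta$;
- for each leaf $b$, the noiseless question "is $\theta=b$?", of price 1;
- for each center $a$, the noiseless question "is $\theta\in\{a\}\cup N(a)$?", of price 1;
- for each center $a$ and each $i\in[m]$, the noiseless *check* "is $\theta\in N(a,i)$?", of price $1/m$.

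Latencies equal prices, and $c=1$.

**The full pool.** Ask the generalist, test its suggestion exactly at price at most 2, and repeat if the suggestion is wrong. Each attempt succeeds with probability at least $1/2$. So $\mathcal R^*\le C_\rho$.

**A library.** Fix $S$ with $|S|\le s$ and an admissible policy of finite cost on $S$. At most $2s/m\le K/8$ centers have more than half of their checks in $S$. Hence, with probability at least $1/8-\alpha\ge1/16$, the decision is correct and $\theta$ is a center $a$ with at least half of its checks missing. Consider a path in this event. Let $X$ be the set of at least $qm/2$ leaves that belong to the missing checks of $a$.

Suppose that some $b\in X$ is separated from $a$ by no noiseless question on the path. Then $L^{ab}$ comes from the generalist alone and grows by at most $\log(2n+1)$ per query. It must reach $\log((1-\alpha)/\alpha)\ge H/2$. The payment is thus at least $H/(2\log(2n+1))$.

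Otherwise, every leaf in $X$ is separated from $a$ by a noiseless question. The available questions indexed by $a$ separate none of them. A leaf question separates at most one. Distinct polynomials agree at fewer than $\ell$ points, so a question indexed by another center separates at most $\ell m$ of them per unit of price. The payment is thus at least $|X|/(\ell m)\ge q/(2\ell)$.

Waiting time equals payment, so
$$\mathcal R^*(S)\ge\frac1{16}\min\Big\{\frac H{2\log(2n+1)},\ \frac q{2\ell}\Big\}^\rho .$$
Finally, $2n+1\le35H^4s/K$, and $q/\ell\ge C^{-1}\min\{H,K/(\sqrt s\log K)\}$ because $H\ge\log K$. $\square$

### C.2 Proof of Theorem 5

Part 1 follows from Theorem 1 and from Theorem 3 with $x=1$, since $H\le\zeta\log K$.

For the upper bound in part 2, choose $x$ so that $Ce^{3x}K\log K=s$. Since $\log K\le H\le\sqrt{s/K}$, we have
$$3x\ge\tfrac12\log(s/K)-\log C .$$
For large $K$, this gives $x\ge\max\{1,\frac1{12}\log(s/K)\}$, and Theorem 3 applies.

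For the lower bound, Theorem 1 supplies the term $\log K$. In the stated range,
$$\log(Hs/K)\le\tfrac32\log(s/K)\qquad\text{and}\qquad\frac K{\sqrt s\,\log K}\ge\frac{H^2}{\log K}\ge H .$$
So Theorem 4 supplies the term $H/\log(s/K)$. The larger of the two terms is at least half their sum. $\square$
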